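# A Proportionate-type LMS Algorithm That Is Asymptotically Optimal among Low-Memory Filters for White Gaussian Regressors and $\sqrt L\le k\ll L$ Active Taps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a sparse system of length $L$ whose $O(k)$ active taps, each of order $k^{-1/2}$, appear and disappear at arbitrary times. The regressors are independent white Gaussian vectors, the noise is Gaussian, and the horizon is $O(k\ell)$ samples, where $\ell=\ln(L/k)\to\infty$ and $k\ge\ell^3$. We give a proportionate-type LMS algorithm of cost $O(L)$ and find its learning curve: a tap is learned when the accumulated ratio of its power to the error power reaches $(2+o(1))\ell$. For random tap locations, we prove that no causal algorithm with $o(k^2\ell^2)$ bits of memory improves the constant 2 in this curve, at any fixed signal-to-noise ratio (SNR). For $k\ge\sqrt L$ this class contains every filter with $O(L)$ words of $O(\ln L)$ bits, including the proposed one. The optimal convergence time in the class is then asymptotic to $2k\ell(1+1/\mathrm{SNR})$ for taps of equal magnitude. As the noise vanishes, the threshold for tracking with vanishing error is one tap relocation per $2\ell$ samples.

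## I. Introduction

Echo paths and multipath channels have long impulse responses in which few taps matter. Proportionate algorithms exploit this by giving each tap a step size that grows with its weight. The best known are PNLMS [2], IPNLMS [3] and the $\mu$-law algorithm [4]. Gogineni and Mula [1] removed the input normalization to suit VLSI implementation. They analyzed the resulting proportionate-type LMS (Pt-LMS) family by treating the gain matrix as slowly varying and replacing it by its moments. Two design questions remain: which gain rule is best, and can any other algorithm with comparable storage do better? Earlier gain designs optimize a deterministic model or a single step of an error recursion [4], [5].

More is known when all data can be stored. Sharp sample thresholds have been found for the Lasso [7] and for message passing with sublinear sparsity [8]. For binary vectors with $k\le L^{1/2-\delta}$ and large SNR, the information-theoretic threshold is $2k\ln(L/k)/\ln(1+\mathrm{SNR})$ [9]. One-pass algorithms attain the Lasso rate up to constants [10], and tracking bounds are available for iterative thresholding [12]. The closest earlier work is that of Rossi, Kabashima and Inoue [11]. They derive the learning curve of an online Bayes filter by statistical mechanics, for a fixed system with $k$ proportional to $L$, and suggest that its gap to batch recovery may be fundamental. The memory lower bounds for regression in [13], [14] concern orders of magnitude and do not determine such a curve.

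In this paper, we answer both questions asymptotically, under assumptions A1–A3 of Section II. These require independent white Gaussian regressors, active taps of comparable size, and a horizon of order $k\ell$, where $\ell=\ln(L/k)$.

- Theorem 1 bounds the speed of every Pt-LMS rule whose gains obey a linear envelope, for as long as its error stays controlled.
- Theorem 2 gives a rule that attains this bound, apart from a short transient after a tap disappears. The dependence of the gains on the weights is treated exactly.
- Theorem 3 proves the same bound, for random tap locations, for **every** algorithm with $o(k^2\ell^2)$ bits of memory, however much it computes. The proposed rule belongs to this class when $k\ge\sqrt L$.
- Theorem 4 carries the learning curve over to a tapped delay line with widely separated active taps, with $\ln L$ in place of $\ln(L/k)$.

Several ingredients are borrowed. The gain combines the $\mu$-law [4] with an averaged gradient, as used in [6]. Logarithmic potentials are standard for multiplicative updates [15], and the learning delay has the form of Lorden's detection delay [16]. The lower bound uses the section model of superposition codes [17], localization by a Gaussian side channel [18], and the near-normality of high-dimensional projections [19].

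## II. Proportionate-type LMS Algorithm

The unknown system has $L$ taps and produces $d(n)=\mathbf u^T(n)\mathbf w_{opt}(n)+v(n)$. A filter forms $\mathbf w(n)$ from the data before time $n$. We write

$$e(n)=d(n)-\mathbf u^T(n)\mathbf w(n),\qquad \xi(n)=\|\mathbf w_{opt}(n)-\mathbf w(n)\|^2,\qquad \sigma_n^2=\sigma_v^2+\xi(n).$$

Fix $\sigma_v>0$, $C_0\ge1$ and $0<b_-\le b_+$. We assume the following.

**A1.** The $\mathbf u(n)\sim\mathcal N(0,\mathbf I_L)$ and $v(n)\sim\mathcal N(0,\sigma_v^2)$ are all independent.

**A2.** The system consists of $K\le C_0k$ *paths* on distinct taps $J_1,\dots,J_K$. Tap $J_j$ equals $b_j/\sqrt k$ for $\alpha_j\le n<\beta_j$ and is zero otherwise, where $0\le\alpha_j<\beta_j\le\infty$ and $b_-\le|b_j|\le b_+$. The other taps are always zero and are called *idle*.

**A3.** $\ell=\ln(L/k)\to\infty$, $k\ge\ell^3$, and the horizon is $N\le C_0k\ell$.

All estimates are uniform over such systems. The letter $C$ denotes constants that depend only on fixed quantities, and "w.h.p." means with probability tending to one.

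A Pt-LMS algorithm starts from $\mathbf w(0)=0$ and updates

$$w_l(n+1)=w_l(n)+\mu_l(n)\,u_l(n)\,e(n), \tag{1}$$

where the gains $\mu_l(n)$ are determined by the past. The proposed rule is

$$\mu_l(n)=\frac{\phi_l(n)}{k}\,\gamma\big(\sqrt k\,w_l(n)\big),\qquad \gamma(x)=\max\{a,\ \epsilon\ln(1+|x|/\epsilon)\}, \tag{2}$$

with $a=e^{-\ell}\ell^{-5}$ and $\epsilon=\ell^{-1/2}$. The slope $\phi_l(n)$ is $|z_l(n)|/p(n)$ clipped to a fixed interval $[\phi_-,\phi_+]$, where

$$\begin{aligned}z_l(n+1)&=(1-\lambda_z)z_l(n)+\lambda_z\sqrt k\,u_l(n)e(n), & \lambda_z&=1/(k\sqrt\ell),\\ p(n+1)&=(1-\lambda_p)p(n)+\lambda_p e^2(n), & \lambda_p&=k^{-1/4},\end{aligned}\tag{3}$$

with $z_l(0)=0$ and $p(0)=1$. Put $\bar\sigma^2=\sigma_v^2+C_0b_+^2+1$. We require only $0<\phi_-\le b_-/\bar\sigma^2$ and $\phi_+\ge b_+/\sigma_v^2$. The algorithm has $2L+1$ registers and uses no knowledge of the individual amplitudes or change times.

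The learning curves are described by a deterministic recursion. For $c>0$, define

$$\begin{aligned}\xi_c(n)&=\frac1k\sum_j b_j^2\,\mathbf 1\big\{\alpha_j\le n<\beta_j,\ \ b_j^2\,t_c(\alpha_j,n)<c\ell\big\},\\ t_c(m,n)&=\sum_{m\le i<n}\frac1{k(\sigma_v^2+\xi_c(i))}.\end{aligned}\tag{4}$$

Thus a path counts in full until the accumulated ratio of its power to the error power reaches $c\ell$. Until then, it acts as noise for the other paths. The power of the recently removed paths is

$$\xi^\dagger(n)=\frac1k\sum_jb_j^2\,\mathbf 1\{\beta_j\le n<\beta_j+k\ell^{3/4}\}.$$

It satisfies $\sum_n\xi^\dagger(n)=O(k\ell^{3/4})=o(k\ell)$.

## III. Performance Analysis of the Proportionate-type LMS Algorithm

Let $t(m,n)=\sum_{m\le i<n}1/(k\sigma_i^2)$, which is at most $C\ell$. Let $\Xi_c(n)$ be the sum in the first line of (4) with $t$ in place of $t_c$.

For a given tap, write $x=\sqrt k\,w_l$, $b=\sqrt k\,w_{opt,l}$, $g=k\mu_l$ and $\zeta=u_le/\sqrt k$. Then (1) reads $x(n+1)=x(n)+g\zeta$. Let $E_n$ denote expectation given the past. Since $(u_l,e)$ is conditionally Gaussian,

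$$E_n\zeta=\frac{b-x}{k},\qquad E_n\zeta^2=\frac{\sigma_n^2}{k}+\frac{2(b-x)^2}{k^2}\le\frac{3\sigma_n^2}{k},\qquad E_n|\zeta|^r\le C\Big(\frac{\sigma_n^2}{k}\Big)^{r/2} \tag{5}$$

for $r=3,4$. We also use the following maximal inequality. If $V_n\ge0$ and $E_nV_{n+1}\le V_n+c_n$ with adapted $c_n\ge0$, then

$$P\big(\sup_nV_n\ge y\big)\le\Big(EV_0+E\sum_nc_n\Big)\Big/y. \tag{6}$$

### A. Speed Limit of Proportionate Updates

Consider any gains satisfying

$$0\le g\le\Lambda(e^{-\ell}+|x|),\qquad 1\le\Lambda=e^{o(\ell)},\qquad \Lambda^3=o(k). \tag{7}$$

In the original units, the envelope is $\mu_l\le\Lambda(1/L+|w_l|/\sqrt k)$. Let $\nu\le N$ be a stopping time such that $\sigma_n^2\le\Lambda$ for $n<\nu$.

**Lemma 1.** *Assume A1–A3 and (7). For each path $j$ and each $\delta>0$, w.h.p. the weight on its tap satisfies*

$$\ell+\ln|x(n)|\le\tfrac12b_j^2\,t(\alpha_j,n)+\delta\ell\qquad\text{for all }n\le\nu.$$

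*Proof.* Fix $0<s<1/2$, and put $\psi=(e^{-2\ell}+x^2)^{1/2}$ and $f=\psi^s$. Then

$$f'=sxf/\psi^2,\qquad f''=-s(1-s)f/\psi^2+s(2-s)e^{-2\ell}\psi^{s-4}.$$

The second-order Taylor remainder for an increment $\Delta$ is at most $Cf|\Delta/\psi|^3$. For $|\Delta|\le\psi/2$ this follows from $|f'''|\le Cf/\psi^3$, and otherwise by bounding each term separately.

Put $\rho=g/\psi\le\sqrt2\Lambda$. By (5), the expected remainder is $o(1)f\rho^2\sigma_n^2/k$. Hence, for $n<\nu$,

$$\begin{aligned}k\,E_n[f(n+1)-f(n)]&\le sf\Big[\rho|b|-\tfrac12(1-2s)\rho^2\sigma_n^2\Big]+C\Lambda^3e^{-s\ell}\\&\le\frac{sb^2f}{2(1-2s)\sigma_n^2}+C\Lambda^3e^{-s\ell}.\end{aligned}$$

Since $b=0$ before time $\alpha_j$, the process

$$f(n)\exp\Big(-\frac{s\,b_j^2\,t(\alpha_j,n)}{2(1-2s)}\Big)+C\Lambda^3e^{-s\ell}\,\frac{N-n}{k},$$

stopped at $\nu$, is a nonnegative supermartingale. Its initial value is $e^{-s\ell+o(\ell)}$, so w.h.p. it stays below $e^{-s\ell+s\delta\ell/2}$. Take logarithms and choose $s$ small, using $t\le C\ell$. ∎

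**Theorem 1.** *Assume A1–A3 and (7). For every $c<2$ and $\delta>0$, w.h.p. $\xi(n)\ge\xi_c(n)-\delta$ for all $n\le\nu$.*

*Proof.* Choose $c<c'<2$, and decrease $\delta$ so that $c\le c'(1-\delta/\sigma_v^2)$. By Lemma 1 and Markov's inequality, w.h.p. all but $o(k)$ paths have $x(n)=o(1)$ for as long as $b_j^2t(\alpha_j,n)<c'\ell$. Thus $\xi(n)\ge\Xi_{c'}(n)-\delta$ for all $n\le\nu$.

We now use induction on $n$. If the claim holds before time $n$, then $t(m,n)\le t_c(m,n)/(1-\delta/\sigma_v^2)$ for every $m$. Therefore $\Xi_{c'}(n)\ge\xi_c(n)$. ∎

### B. Learning Curve of the Proposed Rule

**Theorem 2.** *Assume A1–A3, and let $c_1<2<c_2$ and $\delta>0$. For the algorithm (1)–(3), w.h.p.*

$$\xi_{c_1}(n)-\delta\ \le\ \xi(n)\ \le\ \xi_{c_2}(n)+\xi^\dagger(n)+\delta\qquad\text{for all }n\le N. \tag{8}$$

*The same holds with registers of $O(\ln L)$ bits.*

*Proof.* Let $\nu$ be the first $n$ with $\sigma_n^2>\bar\sigma^2$, or $N$ if that is earlier. All processes are stopped at $\nu$. Condition (7) holds with a constant $\Lambda$, so the lower bound follows from Theorem 1 once we show that $\nu=N$ w.h.p.

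Put $\epsilon'=\epsilon\ln(1+1/\epsilon)$. We shall use

$$\tfrac12\min(|x|,\epsilon)\le\gamma(x)\le\min\big\{\max(a,|x|),\ \epsilon'(1+|x|)\big\},\qquad\gamma^2(x)\le a^2+\epsilon|x|. \tag{9}$$

Before $\nu$ we also have $\sum_lx_l^2\le Ck$, and hence $g\le C\ln k$.

*Step 1: idle taps.* Let $\psi=(a^2+x^2)^{1/2}$. Treating $|\Delta|\le\psi/2$ and $|\Delta|>\psi/2$ separately gives

$$\psi(x+\Delta)\le\psi+\psi'\Delta+C(a^2\Delta^2+\Delta^4)/\psi^3. \tag{10}$$

When $b=0$, the linear term has nonpositive mean. Since $g\le C\psi$, we get $E_n\psi(n+1)\le(1+C/k^2)\psi(n)+Ca/k$. Therefore

$$E\psi(n)\le Ca\ell \tag{11}$$

for idle taps, and also for path $j$ up to time $\alpha_j$.

For idle taps, (9) gives $E_nx^2(n+1)\le x^2(n)+C\psi(n)/k$. Apply (6) to $k^{-1}\sum_{\text{idle}}x_l^2$. Its total expected drift is at most $C(L/k)a\ell^2=o(1)$. So w.h.p. the idle taps contribute $o(1)$ to $\xi(n)$, uniformly in $n$.

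*Step 2: barriers.* Let $h$ be a bounded level with $h\ge b$, and put $y=(x-h)_+$. Taylor's formula and (5) give

$$k\,E_n[y^4(n+1)-y^4(n)]\le-4gy^4+Cg^2y^2+Cg^4/k.$$

If $y>0$, then $g\le C\epsilon'(1+y)$. The right side is therefore negative for $y\ge1$, and at most $C\epsilon'^3$ for $0<y\le1$. For $y=0$ it is at most $C(\ln k)^4/k$. In every case it is at most $o(1/\ell)$.

Suppose that $x\le h$ at some stopping time and that $b\le h$ during an interval starting there. On that interval, (6) gives $P(\sup y\ge r)\le o(1)/r^4$ for all $r>0$. Thus

$$E\sup(x-h)_+^2=o(1). \tag{12}$$

The symmetric statement holds for levels $h\le b$.

From now on, consider a path with $b_j>0$; negative amplitudes are symmetric. By (12), its weight stays in $[0,b_j]$ throughout, and at $0$ before $\alpha_j$, up to errors whose supremum is $o(1)$ in mean square. In particular, $E\sup x^2\le C$.

*Step 3: the two averages.* Split each recursion in (3) into a part driven by the conditional mean of its input and a part driven by martingale differences. The second part has mean square at most $C\lambda_p$ for $p$, and at most $Ck\lambda_z=C\ell^{-1/2}$ for $z$.

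The conditional mean of $e^2(n)$ is $\sigma_n^2$. We have $E_n\|\mathbf w(n+1)-\mathbf w(n)\|^2\le Ck^{-2}\sum_lg_l^2\le C/k$, and the total variation of $\mathbf w_{opt}$ is at most $C\sqrt k$. So the expected total variation of $\sigma_n^2$ before $\nu$ is at most $C\ell\sqrt k$. Summing the geometric lag of the average gives

$$\frac1kE\sum_{n<\nu}|p(n)-\sigma_n^2|\le C\ell\sqrt{\lambda_p}+\frac{C\ell}{\lambda_p\sqrt k}=o(\ell). \tag{13}$$

The conditional mean of the input to $z$ is $b-x$. In the same way, for any stopping time $T\le\min(\beta_j,\nu)$,

$$\frac1kE\sum_{\alpha_j\le n<T}|z(n)-b_j|\le C\ell^{3/4}+\frac1kE\sum_{\alpha_j\le n<T}|x(n)|. \tag{14}$$

*Step 4: learning a path.* Fix $0<\eta<b_-/2$. Let $T$ be the smallest of $\beta_j$, $\nu$ and the first $n\ge\alpha_j$ with $x(n)\ge b_j-\eta$. Define

$$m(x)=\max(a,|x|),\qquad H(x)=\int_0^x\frac{dy}{m(y)},\qquad\Phi(x)=H(x)+\ell^{3/4}x.$$

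For $x\le b_+$ and all real $\omega$,

$$H\big(x+\omega m(x)\big)-H(x)\ge\omega-\tfrac12\omega^2-C\ell|\omega|^3.$$

For $|\omega|\le1/2$ this follows from $H''\ge-1/m^2$. For $\omega>1/2$ the left side is nonnegative, and for $\omega<-1/2$ it is at least $-C\ell-|\omega|$.

Let $\alpha_j\le n<T$ and put $\rho=g/m(x)\le\phi_+$. By (5), $|b_j-x|\le C\sqrt k$ and $\ell/\sqrt k\to0$,

$$\begin{aligned}k\,E_n[H(x(n+1))-H(x(n))]&\ge\rho b_j-\tfrac12\rho^2\sigma_n^2-C|x|-o(1)\\&=\frac{b_j^2}{2\sigma_n^2}-\frac{\sigma_n^2}{2}\Big(\rho-\frac{b_j}{\sigma_n^2}\Big)^2-C|x|-o(1).\end{aligned}\tag{15}$$

The clipping interval contains $b_j/\sigma_n^2$, and $0\le1-\gamma/m\le\min(1,|x|/\epsilon)$. Hence

$$|\rho-b_j/\sigma_n^2|\le C\big(\min(1,|x|/\epsilon)+|z-b_j|+|p-\sigma_n^2|\big).$$

The left side is bounded, so the same estimate holds for its square.

The linear part of $\Phi$ adds $\ell^{3/4}g(b_j-x)$ to (15). By (9) and $x<b_j-\eta$, this is at least

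$$C^{-1}\ell^{1/4}\min(1,|x|/\epsilon)(1+|x|),$$

where $C$ may depend on $\eta$. It absorbs both $C|x|$ and $C\min(1,|x|/\epsilon)$, leaving

$$k\,E_n[\Phi(x(n+1))-\Phi(x(n))]\ge\frac{b_j^2}{2\sigma_n^2}+\ell^{1/5}|x|-C|z-b_j|-C|p-\sigma_n^2|-o(1).$$

By (11) and Jensen's inequality, $E|\Phi(x(\alpha_j\wedge\nu))|=o(\ell)$. Sum over $\alpha_j\le n<T$ and use (13) and (14). With $R=\frac12b_j^2t(\alpha_j,T)$, we obtain

$$E[R-\Phi(x(T))]\le o(\ell).$$

On the other hand, $H(x)\le(\ell+\ln|x|)_++O(\ln\ell)$. Lemma 1 therefore shows that $(\Phi(x(T))-R)_+/\ell\to0$ in probability. This variable is bounded in mean square by Step 2, so it also tends to zero in mean. It follows that $E|R-\Phi(x(T))|=o(\ell)$. Since w.h.p. $\Phi(x(T))\le(1+o(1))\ell$, w.h.p.

$$b_j^2\,t(\alpha_j,T)\le(2+o(1))\ell. \tag{16}$$

Once the weight reaches $b_j-\eta$, (12) keeps it above $b_j-\eta-o(1)$ until time $\beta_j$.

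*Step 5: removing a path, and summation.* For $n\ge\beta_j$ and $x>\eta$, (5) and (9) give

$$E_nx^2(n+1)\le x^2(n)-\epsilon\eta^2/(Ck).$$

The expected time until $x\le\eta$ or $n=\nu$ is thus $O(k\sqrt\ell)$, so w.h.p. this time is less than $k\ell^{3/4}$. Afterwards (12) applies with $h=\eta$.

Fix $2<c'<c_2$. Let $Y_j\ge0$ be the largest amount, over $n\le\nu$, by which $(b-x)^2$ exceeds the term of path $j$ in $k\Xi_{c'}(n)+k\xi^\dagger(n)$. Steps 2, 4 and 5 give $EY_j\le\eta^2+o(1)$. Since $\eta$ is arbitrary, Markov's inequality and Step 1 show that w.h.p.

$$\xi(n)\le\Xi_{c'}(n)+\xi^\dagger(n)+\delta\qquad\text{for all }n\le\nu.$$

For $\delta<1$, the right side is below $\bar\sigma^2-\sigma_v^2$. Hence $\nu=N$.

Decrease $\delta$ so that $c'(1+\delta/\sigma_v^2)<c_2$. If the upper bound in (8) holds before time $n$, then for every $m$

$$t(m,n)\ge\frac{t_{c_2}(m,n)}{1+\delta/\sigma_v^2}-O(\ell^{3/4}).$$

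Thus $\Xi_{c'}(n)\le\xi_{c_2}(n)$, and (8) follows by induction.

*Step 6: finite word length.* Round every register to a multiple of $L^{-10}$, and put $\phi_l=\phi_+$ if $p=0$. The test functions above have derivatives at most $CL^2$ in conditional mean. Each drift therefore changes by $O(L^{-7})$, which is below every error term allowed above. The effect on (13) and (14) is $o(1)$. W.h.p. all inputs and errors are $O(\sqrt{\ln L})$, so no register exceeds $L$ in modulus. Hence $O(\ln L)$ bits per register suffice. ∎

If all $|b_j|$ have a known common value, that value can replace $|z_l|$, and (14) is not needed. The rule is then the $\mu$-law with a fixed floor and one step size, normalized by the error power, for all taps.

### C. Lower Bound for All Low-Memory Filters

A *$B$-bit filter* keeps a state $S(n)\in\{0,1\}^B$. The next state is an arbitrary measurable function of $n$, $S(n)$, $\mathbf u(n)$ and $d(n)$. The estimate $\mathbf w(n)$ is an arbitrary function of $n$ and $S(n)$. These functions may depend on an independent random seed and on all the $b_j,\alpha_j,\beta_j$.

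**Theorem 3.** *Assume A1–A3, and let the distinct locations $J_j$ be uniformly random. If $B=o(k^2\ell^2)$, then for every $B$-bit filter, every $c<2$ and every $\delta>0$,*

$$\max_{n\le N}P\big(\xi(n)<\xi_c(n)-\delta\big)\to0.$$

The proof shows that such a filter retains almost nothing from a block of data beyond the correlation between its regressors and its residual outputs. We write $D(\cdot\|\cdot)$ for divergence and $\mathcal N$ for the standard Gaussian law in the relevant dimension. Three known facts are used.

**F1** (Gibbs inequality). $E_P\varphi\le D(P\|Q)+\ln E_Qe^\varphi$. In particular, if $D(P\|Q)$ stays bounded, then $Q(A)\to0$ implies $P(A)\to0$.

**F2** (Talagrand [20]). A vector $V$ with law $P$ can be coupled with $V'\sim\mathcal N$ so that $E\|V-V'\|^2\le2D(P\|\mathcal N)$.

**F3** ([21]; see also [18]). Let $X$ be bounded, let $Y_\tau$ be $\sqrt\tau X$ plus independent standard Gaussian noise, and let $\Sigma_\tau=\mathrm{Cov}(X\mid Y_\tau)$. Then $\frac d{d\tau}E\,\mathrm{tr}\,\Sigma_\tau=-E\|\Sigma_\tau\|_F^2$.

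**Lemma 2.** *Let $X$ take finitely many values, all with $\|X\|^2=\chi\le C$. Let $V$ be a random vector and $G$ any side information. Let $\tau$ be uniform on $[W,2W]$ and let $Y$ be $\sqrt\tau X$ plus standard Gaussian noise, with $\tau$ and the noise independent of everything else. Put*

$$q=E\big\|E[X\mid G,\tau,Y]\big\|^2,\qquad d=E\,D(P_{V|G}\|\mathcal N).$$

*For fixed $\lambda>0$, uniformly as $W\to\infty$ and $d/W\to0$,*

$$I(X;V\mid G)\ge\tfrac12\ln(1+\lambda\chi)-\tfrac\lambda2E(V^TX)^2-\tfrac\lambda2q-o(1).$$

*Proof.* We may assume $I(X;V\mid G)\le\frac12\ln(1+\lambda\chi)$. Put $G'=(G,\tau,Y)$. By conditional independence,

$$I(X;V\mid G)=I(\tau,Y;V\mid G)+I(X;V\mid G'). \tag{17}$$

Let $\pi$ be the law of $X$ given $G'$, with mean $\bar X$, covariance $\Sigma$ and characteristic function $\hat\pi$. Comparison with the estimator $Y/\sqrt\tau$ and integration of F3 give, respectively,

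$$E[\Sigma\mid G]\preceq\mathbf I/W,\qquad E\|\Sigma\|_F^2\le\chi/W. \tag{18}$$

For $\omega\sim\mathcal N(0,\lambda)$, put $F(v)=E_\omega|\hat\pi(\omega v)|$. Then $\int e^{-\lambda(v^Tx)^2/2}\pi(dx)\le F(v)\le1$. By F1,

$$I(X;V\mid G')\ge-\tfrac\lambda2E(V^TX)^2-E\ln F(V).$$

Let $F_0=(1+\lambda(\chi-\|\bar X\|^2))^{-1/2}$. It is bounded away from zero, and $-E\ln F_0\ge\frac12\ln(1+\lambda\chi)-\frac\lambda2q$. Since $F\le1$, it suffices to prove that $(F(V)-F_0)_+\to0$ in probability.

Centering $\pi$ does not change $|\hat\pi|$, so

$$|F(v)-F(v')|^2\le\lambda(v-v')^T\Sigma(v-v'). \tag{19}$$

First take $V'\sim\mathcal N$ independent of $G'$. For independent draws $X_1,X_2$ from $\pi$,

$$E\big[|\hat\pi(\omega V')|^2\mid G',\omega\big]=E_{X_1,X_2}\,e^{-\omega^2(\chi-X_1^TX_2)}.$$

The product $X_1^TX_2\le\chi$ has mean $\|\bar X\|^2$ and variance $\|\Sigma\|_F^2+2\bar X^T\Sigma\bar X\le C\|\Sigma\|_F$. Taking square roots and averaging over $\omega$ gives

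$$E[F(V')\mid G']\le F_0+C\|\Sigma\|_F^{1/4}.$$

By (19) and the Gaussian Poincaré inequality, $\mathrm{Var}(F(V')\mid G')\le\lambda\|\Sigma\|_F$. Hence $E(F(V')-F_0)_+\to0$.

Next let $\tilde V$ have the conditional law of $V$ given $G$. Couple it with $V'$ by F2, with the pair conditionally independent of $(\tau,Y)$ given $G$. By (18) and (19), $E|F(\tilde V)-F(V')|^2\le2\lambda d/W\to0$. So $(F(\tilde V)-F_0)_+\to0$ in probability.

Finally, the divergence of the law of $(G',V)$ from that of $(G',\tilde V)$ is $I(\tau,Y;V\mid G)$. This is bounded by (17), and F1 transfers the conclusion to $V$. ∎

*Proof of Theorem 3.* Fix the seed and the time $n$.

*Step 1: sections and blocks.* Generate the locations by choosing $K$ disjoint random sections of $M=\lfloor L/(C_0k)\rfloor$ taps, and then a uniform tap in each. Condition on the sections. The components of $J=(J_j)$ are now independent and uniform, and $\ln M=\ell-O(1)$.

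Choose $W\to\infty$ with $B=o(W^2)$ and $W=o(k\ell)$. Divide the times before $n$ into blocks of length $W$. The first block may start before time 0, with dummy samples from the zero system.

At a block boundary $m$, call path $j$ *hidden* if $m<\alpha_j$ or if it is counted in $\xi_c(m)$. The locations of all other paths are disclosed. The hidden sets are deterministic and decrease with time.

Consider one block. Let $X(m)$ be the part of $\mathbf w_{opt}(m)$ due to paths hidden at its start. Let $X$ be the part due to those among them that are present throughout the block. The numbers

$$\chi=\|X\|^2,\qquad\sigma^2=\sigma_v^2+\chi,\qquad r=\chi/\sigma^2,\qquad\Delta_m=\|X(m)-X\|^2$$

are deterministic, and $X(m)-X$ is orthogonal to $X$. Each path changes in at most two blocks. Therefore

$$\chi+\Delta_m\ge\xi_c(m),\qquad\sum_{m<n}\Delta_m\le CW. \tag{20}$$

Let $U$ have the rows $\mathbf u^T(m)$ of the block, and let $y$ have entries $y_m=\mathbf u^T(m)X(m)+v(m)$. Multiply $U$ on the left by an orthogonal matrix, chosen as a function of $y$, whose first row is $y^T/\|y\|$. Call the resulting rows $V_0,\dots,V_{W-1}$. Thus $V_0=U^Ty/\|y\|$ is the correlation vector. Put $V=(V_1,\dots,V_{W-1})$.

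The *record* $Z$ at a boundary consists of the disclosed locations and, for every completed block, $y$, $V_0$ and the final state $S$ of the filter. The final state of the next block is a function of $Z$ and of that block's $(y,V_0,V)$.

*Step 2: a comparison law.* Define an auxiliary law $P'$ for one block, given $J$, by taking independent samples

$$y_m\sim\mathcal N(0,\sigma^2),\qquad\mathbf u(m)\mid y_m\sim\mathcal N(y_mX/\sigma^2,\mathbf I).$$

Under $P'$, we have $V_0\mid y\sim\mathcal N(\|y\|X/\sigma^2,\mathbf I)$, while $V$ is standard Gaussian and independent of $(J,y,V_0)$.

Let $P$ be the true law. Define a law $Q$ for $J$ and the record as follows. The prior of $J$ is unchanged. In each block, draw $(y,V_0)$ from $P'$, and draw $S$ from $P(S\mid Z,y,V_0)$ without further reference to $J$. At a boundary, write $\mathcal D=D(P_{J,Z}\|Q_{J,Z})$.

Let $J'$ be any guess of $J$, and let $A$ be the number of hidden paths with $J'_j=J_j$. We claim that

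$$E_PA\le\frac C\ell\big(\mathcal D+I(J;J'\mid Z)+k\big). \tag{21}$$

Under $Q$, the states add no information about $J$, and the hidden locations are independent given $Z$. Given the vectors $y$, a sufficient statistic for $J_j$ consists of $M$ independent unit normals, of which the correct one is shifted by $\sqrt{\Gamma_j}$. Here

$$\Gamma_j=\sum\frac{b_j^2\|y\|^2}{k\sigma^4},$$

summed over the past blocks throughout which $j$ was present. These statistics are independent across sections.

If each $\|y\|^2$ is replaced by $W\sigma^2$, then (4) and (20) give $\Gamma_j\le c\ell+CW/k$ for every hidden $j$. Under $Q$, the variables $\|y\|^2/\sigma^2$ are independent chi-square variables with $W$ degrees of freedom, and

$$E_Q\exp\big(s(\|y\|^2/\sigma^2-W)_+\big)\le2e^{2s^2W}\qquad(0<s\le1/4).$$

Fix $c<c'<c''<2$. By Chernoff's bound, all hidden paths have $\Gamma_j\le c'\ell$, outside an event of probability at most $e^{-k\ell/C}$.

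For such $y$, the mean of the largest posterior probability in a section is the success probability of maximum likelihood. With independent unit normals $N_i$, it is at most

$$P\big(N_1>(\sqrt{c''}-\sqrt{c'})\sqrt\ell\big)+P\Big(\max_{2\le i\le M}N_i\le\sqrt{c''\ell}\Big)\le e^{-\delta_1\ell}$$

for some fixed $\delta_1>0$.

Extend $Q$ by drawing $J'$ from $P(J'\mid Z)$. After decreasing $\delta_1$ if necessary, independence across sections gives

$$E_Qe^{\delta_1\ell A}\le2^K+e^{\delta_1\ell K-k\ell/C}\le2^K+1.$$

The divergence between the extended laws is $\mathcal D+I(J;J'\mid Z)$. Now F1 proves (21).

*Step 3: the cost of one block.* Let $Z$ and $\mathcal D$ refer to the start of a block, and let $\mathcal D^+$ refer to its end. Put $Z'=(Z,y,V_0,S)$ and

$$\theta=\tfrac12\ln(\sigma^2/\sigma_v^2)-\tfrac12r.$$

Under $P$, we have $Ey_m^2=\sigma^2+\Delta_m$ and $E[y_m\mathbf u^T(m)X]=\chi$. Substitution in the Gaussian densities shows that the divergence of one sample from $P'$, given $J$, is $\theta+(1+r)\Delta_m/(2\sigma^2)$.

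By the chain rule,

$$\mathcal D^+-\mathcal D=E\,D(P_{y,V_0|J}\|P'_{y,V_0|J})+I(J;S\mid Z,y,V_0).$$

Since $S$ is a function of $(Z,y,V_0,V)$, we also have

$$I(J;V\mid Z,y,V_0)=I(J;S\mid Z,y,V_0)+I(J;V\mid Z').$$

The divergence of the whole block from $P'$ therefore splits into three nonnegative terms, and

$$(\mathcal D^+-\mathcal D)+I(J;V\mid Z')+E\,D(P_{V|Z,y,V_0}\|\mathcal N)\le W\theta+C\sum_m\Delta_m, \tag{22}$$

where the sum runs over the block. The second term is the information that the filter has discarded. We show that it accounts for almost all of $W\theta$.

The third term is at most $CW$, and conditioning on $S$ increases it by at most $B\ln2$. With $G_i=(Z',V_1,\dots,V_{i-1})$, it follows that

$$\sum_{i=1}^{W-1}E\,D(P_{V_i|G_i}\|\mathcal N)\le CW+B=o(W^2).$$

So Lemma 2, with $\lambda=1/\sigma_v^2$, applies to $(X,V_i,G_i)$ for all but $o(W)$ indices. For the remaining indices, its inequality holds trivially with a constant in place of $o(1)$.

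To bound the corresponding $q_i$, draw $J'$ from the posterior given $(G_i,\tau,Y)$. Then $q_i\le b_+^2E_PA/k$. The block $(U,y)$ and the observation $Y$ each carry at most $CW$ nats about $J$, so $I(J;J'\mid Z)\le CW$. By (21),

$$q_i\le\frac{C(\mathcal D+W+k)}{k\ell}=\frac{C\mathcal D}{k\ell}+o(1).$$

Moreover, $\sum_{i\ge1}(V_i^TX)^2$ is the squared distance from $UX$ to the line through $y$. Hence

$$E\sum_{i\ge1}(V_i^TX)^2\le E\|UX-ry\|^2=Wr\sigma_v^2+r^2\sum_m\Delta_m.$$

Summing the inequality of Lemma 2 over $i$ now gives

$$I(J;V\mid Z')\ge W\theta-\frac{CW\mathcal D}{k\ell}-C\sum_m\Delta_m-o(W).$$

Together with (22), this yields

$$\mathcal D^+\le\Big(1+\frac{CW}{k\ell}\Big)\mathcal D+C\sum_m\Delta_m+o(W).$$

Initially $\mathcal D=0$, and there are $O(k\ell/W)$ blocks. By (20), we conclude that $\mathcal D=o(k\ell)$ at time $n$.

*Step 4: the estimation error.* Let $X^*$ be the part of $\mathbf w_{opt}(n)$ due to paths hidden at time $n$, so that $\|X^*\|^2=\xi_c(n)$. Applying (21) to a posterior draw given $Z$ shows that $E\|E[X^*\mid Z]\|^2\to0$. Restricting the error to the support of $X^*$ gives

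$$\xi(n)\ge\xi_c(n)-2\sum_l|X_l^*|\,|w_l(n)|.$$

Each coordinate of $X^*$ has a fixed sign, and $\mathbf w(n)$ is a function of $Z$. The conditional mean of the last sum is therefore at most $\|E[X^*\mid Z]\|\,\|\mathbf w(n)\|$. On the event $\|\mathbf w(n)\|\le2\sqrt{C_0}\,b_+$, the sum tends to zero in probability. Outside that event, $\xi(n)\ge C_0b_+^2\ge\xi_c(n)$. All bounds are uniform in $n$, the sections and the seed. ∎

If $k\ge\sqrt L$, then $L\ln L=o(k^2\ell^2)$. Theorem 3 then covers every filter with $O(L)$ words of $O(\ln L)$ bits, including such implementations of all the gain rules in [1]. By Theorem 2, the rule (1)–(3) belongs to this class and attains the optimal constant 2.

### D. Tapped Delay Line Input

**Theorem 4.** *Replace the regressors in A1 by $u_l(n)=u(n-l)$, where the $u(n)$, $n\in\mathbb Z$, are independent unit normals. Use $\ell=\ln L$ in A3 and in all the definitions of Section II. If the paths are more than $2N$ taps apart, then the algorithm (1)–(3) satisfies (8) w.h.p.*

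Uniformly random locations have this separation w.h.p. when $k^3\ln L=o(L)$.

*Proof.* First run a modified filter in which the idle taps are updated but are left out of $e(n)$. The paths see disjoint stretches of the input, so their $K$ taps satisfy A1. Lemma 1, Theorem 1 and Steps 1–5 of Theorem 2 require only that the number of taps be at most $ke^\ell$. Thus (8) holds for the path taps.

Fix an idle tap $l$. Its stretch of input overlaps that of at most one path $j$. Condition on the past noise and on the past inputs of tap $l$ and of the paths. If there is an overlap and $l>J_j$, all samples entering $e(n)$ are new, and $u(n-l)$ is not among them. Otherwise $u(n-l)$ is new and does not enter $e(n)$. In both cases $E_n\zeta=0$.

Stop at $\nu$, defined from the path taps, or when one of these past inputs exceeds $3\sqrt\ell$ in modulus. W.h.p. no input sample in use exceeds this level. Before stopping, $E_n\zeta^2\le C\ell/k$ and $E_n\zeta^4\le C\ell^2/k^2$. Since $k\ge\ell^3$, (10) and (6) give $P(\sup\psi\ge y)\le Ca\ell^2/y$. Hence $E\min(1,\sup\psi)\le Ca\ell^3$, and

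$$\sum_{\text{idle}}\sup_n|x_l(n)|=O_P(\ell^{-2}).$$

The idle taps thus contribute $o(1)$ to $\xi$. The omitted output $\varepsilon(n)=\sum_{\text{idle}}w_l(n)u(n-l)$ satisfies $\sum_{n<N}\varepsilon^2(n)=O_P(\ell^{-2})$.

Given the input, both filters are the same function of their error sequence. The two conditional laws of $e(n)$ are Gaussian with variance $\sigma_v^2$, and their means differ by $\varepsilon(n)$. Stop just before $\sum\varepsilon^2(n)$ exceeds $1/\ell$. The divergence between the stopped laws is at most $1/(2\sigma_v^2\ell)$, and w.h.p. the modified filter is never stopped. By Pinsker's inequality, the total variation distance between the two laws tends to zero. ∎

## IV. Examples and Discussion

We evaluate (4) in two cases, taking $C_0$ large enough for the times considered. In both, a *low-memory filter* means a $B$-bit filter with $B=o(k^2\ell^2)$.

First, consider a fixed system with $k$ active taps at uniformly random locations. Let $w_{\min}$ be their smallest magnitude, and let $\mathrm{SNR}=\|\mathbf w_{opt}\|^2/\sigma_v^2$.

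**Corollary 1.** *Assume A1–A3 and fix $0<\delta<2$. Each of the following holds w.h.p.*

1. *The rule (1)–(3) has $\xi(n)=o(1)$ at $n=\lceil(2+\delta)\ell(k+\sigma_v^2/w_{\min}^2)\rceil$.*
2. *Any low-memory filter has $\xi(n)$ bounded away from zero at $n=\lfloor(2-\delta)k\ell\rfloor$.*
3. *If the active taps have equal magnitudes, any low-memory filter has $\xi(n)\ge\|\mathbf w_{opt}\|^2-o(1)$ at $n=\lfloor(2-\delta)k\ell(1+1/\mathrm{SNR})\rfloor$.*

*Proof.* Multiply each increment of $t_c$ by $k(\sigma_v^2+\xi_c)$ and sum. With $t=t_c(0,n)$, this gives

$$n=k\sigma_v^2t+\sum_j\min(b_j^2t,c\ell)+O(1).$$

So $\xi_c$ reaches zero at $n=c\ell(k+\sigma_v^2/w_{\min}^2)+O(1)$. By time $n$, at most $(n+O(1))/(c\ell)$ paths have left the sum (4). Paths of equal magnitude leave together. Apply Theorems 2 and 3 with $c$ close to 2. ∎

Secondly, let $k$ active taps be present at all times, starting at uniformly random locations. At each sample, each moves independently with probability $\kappa/(2k\ell)$ to a uniformly chosen unused location, where $\kappa>0$ is fixed. Suppose that the empirical law of their scaled magnitudes converges to the law of a random variable $b$. Let $\xi_*$ solve

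$$\xi_*=E\Big[b^2\Big(1-e^{-\kappa(\sigma_v^2+\xi_*)/b^2}\Big)\Big]. \tag{23}$$

**Corollary 2.** *Assume A1 and A3. For each $\delta>0$ and each sufficiently large fixed $\tau$, the following hold w.h.p. at $n=\lfloor\tau k\ell\rfloor$. The rule (1)–(3) has $|\xi(n)-\xi_*|\le\delta$, and any low-memory filter has $\xi(n)\ge\xi_*-\delta$.*

*Proof.* Count each move as the end of one path and the start of another, and condition on the times of the moves. W.h.p. A2 holds and $\max_n\xi^\dagger(n)=o(1)$.

Let $G_c$ be the right side of (23), as a function of the deviation, with $c\kappa/2$ in place of $\kappa$. It is increasing, concave, bounded and positive at zero. It therefore has a unique nonnegative fixed point, which is continuous in $c$, and its iterates converge to that point.

A path is counted in (4) for at most $C'k\ell$ samples, where $C'$ does not depend on $\tau$. Suppose that $\underline\xi\le\xi_c\le\overline\xi$ during that many samples before time $n$. Hoeffding's inequality for the independent ages of the $k$ taps gives, uniformly in $n$,

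$$G_c(\underline\xi)-o(1)\le\xi_c(n)\le G_c(\overline\xi)+o(1).$$

Iterate finitely many times, starting from $0$ and $b_+^2$. Then apply Theorems 2 and 3 with $c$ close to 2. ∎

For $\kappa<1$, the inequality $1-e^{-s}\le s$ in (23) bounds the misadjustment by

$$\frac{\xi_*}{\sigma_v^2}\le\frac{\kappa}{1-\kappa},$$

with equality in the limit $\sigma_v\to0$. For $\kappa>1$, the right side of (23) at $\sigma_v=0$ has slope greater than one at the origin, so $\xi_*$ stays bounded away from zero as $\sigma_v\to0$. For $k\ge\sqrt L$, the tracking threshold of low-memory filters is therefore $\kappa=1$, or one relocation per $2\ln(L/k)$ samples.

Equation (15) explains the form of the best gain. A slope $\rho$ raises the logarithm of a small weight at rate $\rho|b|$, while gradient noise lowers it at rate $\rho^2\sigma_n^2/2$. The best slope is $|b|/\sigma_n^2$, and the averages (3) estimate it in a time much shorter than the learning delay.

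These results are asymptotic, and the error terms in the proofs decay slowly. We report no simulations and make no claim for a particular filter length. The analysis resolves $\xi(n)$ only up to $o(1)$ and does not cover colored input. For $k$ well below $\sqrt L$, Theorem 3 does not cover filters with $L$ registers, and optimality is proved only within the class of Theorem 1.

## V. Conclusions

Under A1–A3, we found the learning curve of a Pt-LMS algorithm whose gain is a $\mu$-law function of the weight multiplied by a normalized gradient average. For random tap locations, no filter with $o(k^2\ln^2(L/k))$ bits of memory improves the constant in this curve, at any fixed SNR. When $\sqrt L\le k\ll L$, the algorithm is therefore asymptotically optimal among filters of comparable storage, both in initial convergence and in tracking moving taps.
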